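# A Phase Transition for the Exact Optimality of Simplex Coding in Private Distributed Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider unbiased estimation of the mean of unit vectors in $\mathbb R^d$ when each user sends one of $M$ messages under $\varepsilon$-local differential privacy. Isik, Chen, Özgür, Weissman and No conjectured that a randomly rotated simplex with $k$-closest encoding (RRSC) is exactly optimal. We settle this for fixed $\varepsilon$ and large $M\le d+1$, apart from boundary cases. There is a critical level $\varepsilon_*\approx0.930$. Below it, the simplex is suboptimal for every large $M$. Above it, RRSC is exactly optimal among balanced encoders, a class containing every $k$-closest scheme. Among all protocols it is exactly optimal when an explicit number $k^*$ is close enough to an integer, and suboptimal otherwise. The proof rests on a second-order expansion for threshold counts of possibly singular Gaussian vectors. It also shows that the regular simplex uniquely maximizes the expected sum of the $k$ largest of $M$ standard Gaussians when $M$ is large and $k/M$ is a constant below $\alpha_*\approx0.356$, and that $\alpha_*$ is sharp.

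## 1 Introduction

Averaging vectors held by many users is the basic step of federated learning, and the users' reports must often be both private and short. Under $\varepsilon$-local differential privacy (LDP) alone, the best unbiased mechanism on the sphere is PrivUnit [1, 2]. With a budget of $b=\log_2M$ bits as well, the optimal error is known up to constant factors [3].

Isik et al. [5] asked for the exact optimum under both constraints. They introduced RRSC and proved that its encoder is the best one for its codebook. They conjectured that $k$-closest encoding is optimal for every rotationally symmetric codebook, and that the simplex is the optimal codebook.

For fixed $\varepsilon$, the best $k$ is proportional to $M$, and many schemes come within a factor $1+O(M^{-2})$ of RRSC. A proof of exact optimality must distinguish among them while allowing arbitrary codeword lengths, angles and message probabilities.

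### 1.1 Contributions

Let $\varepsilon$ be fixed, $M$ large and $d\ge M-1$.

1. For $\varepsilon<\varepsilon_*$, a codebook made of negatively correlated pairs beats RRSC at order $1/M$ (Theorem 3.4).
2. For $\varepsilon>\varepsilon_*$, and so for every $\varepsilon\ge1$, RRSC is exactly optimal among balanced protocols (Theorem 3.8(a)).
3. For $\varepsilon>\varepsilon_*$, RRSC is exactly optimal among **all** protocols whenever $k^*$, defined in (1), lies inside a certain window around an integer (Theorem 3.8(b)). Distance at most $1/6$ always suffices.
4. The window is sharp. For every large $M$ we determine the ratio between RRSC and the optimum up to $o(M^{-2})$ (Theorem 3.8(c)). Outside the window the optimum is strictly better than every balanced protocol, which also disproves the conjecture on $k$-closest encoding.

### 1.2 Related Work

Feldman and Talwar [4] and Shah et al. [12] compress PrivUnit with small loss, but do not give the optimum at a prescribed budget. Park, Yoon and Lee [10] find the exact minimax error for scalar data at high privacy. Encoders whose likelihood ratios take extreme values go back to Kairouz, Oh and Viswanath [6].

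The closest geometric results are due to Mulgund [7, 8], who resolved the weak simplex and simplex mean width conjectures. These concern the *maximum* of Gaussians with equal variances, which corresponds to $k=1$ with equal codeword lengths. Their analogue for the sum of the $k$ largest coordinates is false for some $k$, as we show, and our argument is of a different kind. We borrow from [7] the device of adding a common Gaussian coordinate, which turns the simplex into an orthogonal system. Our reduction to one user is a variant of those in [1, 5], and a moment bound comes from Nourdin and Nualart [9].

## 2 Problem Setting and Preliminaries

**Problem Setting.** User $i\in[n]$ holds $v_i\in\mathbb S^{d-1}$. All parties see a random variable $U$ independent of the data. Using independent private coins, user $i$ draws $m_i\in[M]$ from $Q_i(\cdot|v_i,U)$, where $Q_i(m|v,u)\le e^\varepsilon Q_i(m|v',u)$ for all $m,v,v'$ and almost every $u$. The server outputs an unbiased estimate of $\bar v=\frac1n\sum v_i$. Let $\mathrm{Err}$ be its worst-case mean squared error, and $\mathrm{Err}^*$ the infimum over protocols.

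A protocol is *balanced* if, for each $i$ and $u$, all the numbers $Q_i(m|v,u)$ lie in a single interval $[p,e^\varepsilon p]$.

**RRSC.** The $k$-closest encoder makes each of the $k$ codewords nearest to $v$ more likely than each other codeword by the factor $e^\varepsilon$, interpolating for fractional $k$. It is balanced. RRSC applies it to a randomly rotated centered regular simplex, scaled to be unbiased. We write $\mathrm{Err}_\triangle$ for its error with the best $k$.

**Notation.** Let $Z$ be standard normal, with density $\varphi(\cdot)$ and tail $\bar\Phi$. Put $\lambda=e^\varepsilon-1$, and let $t>0$ solve $\lambda\,\mathbb E(Z-t)_+=t$. Then $t$ increases from $0$ to $\infty$ with $\varepsilon$. Set
$$\alpha=\bar\Phi(t),\qquad\varphi=\varphi(t),\qquad\beta=\alpha(1-\alpha)-\varphi^2>0,$$
so that $\lambda\varphi=t(1+\lambda\alpha)$. Define
$$k^*=\alpha M+\alpha-\frac12+\frac{t\alpha(1-\alpha)}{\varphi},\qquad r^*=t+\frac tM\Big(1-\frac{\alpha(1-\alpha)}{2\varphi^2}\Big).\tag{1}$$
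Let $k_0$ be an integer nearest to $k^*$, and put $x=k^*-k_0$. With $\{y\}$ the fractional part of $y$, let
$$B(y)=\{y\}(1-\{y\})=\frac16-\sum_{j\ge1}\frac{\cos2\pi jy}{\pi^2j^2}.$$

Throughout, $M$ is large, $\delta>0$ is a sufficiently small absolute constant, and $y_0=M^{-1/2+\delta}$. Constants in exponents are absolute and do not depend on $\delta$. Other constants are locally uniform in $\varepsilon$. *Negligible* means $O(M^{-A})$ for every $A$. An event is *overwhelming* if its complement has negligible probability.

**Gaussian tools.** We use the Gaussian Poincaré and concentration inequalities, Hermite expansions, and the following facts. A function has *rank two* if it is orthogonal to $1$ and $Z$.

**(G1)** If $X\sim N(0,\Sigma)$ and $X'$ is a $\sigma$-correlated copy, then $\mathrm{Cov}(F(X),H(X))=\int_0^1\mathbb E[\nabla F(X)^\top\Sigma\nabla H(X')]\,d\sigma$.

**(G2)** If the $X_m$ are jointly Gaussian and standard with correlations $\rho_{ij}$, the $f_m$ have rank two, $q_m\ge0$ and $p\ge2$, then
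$$\Big\|\sum q_mf_m(X_m)\Big\|_p\le C_p\max_m\|f_m\|_p\Big(\sum_{i,j}q_iq_j\rho_{ij}^2\Big)^{1/2}.$$
This is the estimate in [9, Section 3], whose proof does not use stationarity. One writes the sum as a double divergence, applies Meyer's inequalities ((2.8) and Lemma 2.2 there), and then Minkowski's inequality.

**(G3)** For independent centered Gaussian vectors $X,X'$ with the same law and a Lipschitz map $H$ into a normed space, $\mathbb E\|H(X)-\mathbb EH\|^p\le(\pi/2)^p\,\mathbb E\|DH(X)X'\|^p$ [11]. For symmetric matrices $A_m$ of size at most $M$, independent standard normals $Z_m$ and $p\ge\log M$, $(\mathbb E\|\sum Z_mA_m\|^p)^{1/p}\lesssim\sqrt p\,\|\sum A_m^2\|^{1/2}$ [13].

## 3 Main Results

### 3.1 Reduction to Gaussian Codebooks

A *configuration* $(q,k,z)$ consists of weights $q_m\ge0$ with sum $M$, a real $k\in[0,M]$, and vectors $z_1,\dots,z_M$ in a Euclidean space of any dimension. For a standard Gaussian vector $g$, let $Y_m=\langle z_m,g\rangle-|z_m|^2/2$ and
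$$\mathrm{Top}(Y)=\max_{h\in[0,1]^M,\ \sum q_mh_m=k}\ \sum q_mh_mY_m=\min_{\tau}\Big\{k\tau+\sum q_m(Y_m-\tau)_+\Big\}.\tag{2}$$
Define the value and the normalized gap
$$\Psi=\frac{\mathbb E[\sum q_mY_m+\lambda\,\mathrm{Top}(Y)]}{M+\lambda k},\qquad\mathcal G=\varphi^2M^2\Big(1-\frac{2\Psi}{t^2}\Big).$$
Let $\Psi_\triangle$ be the largest value with $q=\mathbf 1$ and $z$ a centered regular simplex. Let $\chi=\mathbb E|g|$ in dimension $d$.

**Lemma 3.1.** *Every protocol satisfies $1+n\mathrm{Err}\ge\chi^2/(2\sup\Psi)$. For balanced protocols the supremum can be restricted to $q=\mathbf 1$. Conversely, a configuration with $\Psi>0$ and codewords of equal length in $\mathbb R^d$ yields a protocol with $1+n\mathrm{Err}\le\chi^2/(2\Psi)$, which is $k$-closest if $q=\mathbf 1$. Finally, $1+n\mathrm{Err}_\triangle=\chi^2/(2\Psi_\triangle)$.*

The proof is in Appendix A. From now on codewords are nonzero, and we write
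$$z_m=r_mu_m\ \ (|u_m|=1),\quad X_m=\langle u_m,g\rangle,\quad\rho_{ij}=\langle u_i,u_j\rangle,\quad\omega_m=q_m-1,\quad\bar r=\tfrac1M\textstyle\sum q_mr_m.$$

### 3.2 The Critical Privacy Level

For standard normals $X,X'$ with correlation $\rho$, let
$$\psi(\rho)=\mathrm{Cov}(1\{X>t\},1\{X'>t\})-\varphi^2\rho=\varphi^2\int_0^\rho\Big(\frac{e^{t^2u/(1+u)}}{\sqrt{1-u^2}}-1\Big)du.$$
Thus $\psi(1)=\beta$ and $\psi(\rho)=\varphi^2t^2\rho^2/2+O(|\rho|^3)$. Define
$$\varepsilon_*=\inf\{\varepsilon>0:\ \psi\ge0\text{ on }[-1,1]\},$$
and let $\alpha_*$ be the corresponding $\alpha$. Numerical quadrature gives $\varepsilon_*\approx0.930$ and $\alpha_*\approx0.356$. The proofs do not use these values.

**Lemma 3.2.** *We have $0<\varepsilon_*<1$. If $\varepsilon>\varepsilon_*$, then $\psi(\rho)\ge c\rho^2$ on $[-1,1]$. If $\varepsilon<\varepsilon_*$, then $\psi(\rho_0)<0$ for some $\rho_0\in(-1,0)$.*

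The kernel $\psi$ enters through the mean squared deviation of a weighted count,
$$V=\mathbb E\Big(\sum q_m1\{X_m>t\}-k\Big)^2=(k-\alpha M)^2+\varphi^2\Big|\sum q_mu_m\Big|^2+\sum_{i,j}q_iq_j\psi(\rho_{ij}).\tag{3}$$

**Lemma 3.3.** *Let $\varepsilon>0$. If $\mathcal G\lesssim M$, then $V\lesssim M$ and*
$$\mathcal G\ge V+cM\sum q_m(r_m-t)^2-O(M^{4/5}).$$
*If $V\lesssim M$ and every $r_m=t$, then $\mathcal G=V+O(M^{4/5})$.*

**Theorem 3.4.** *Let $\varepsilon<\varepsilon_*$, $d\ge M-1$, and let $\rho_0$ be as in Lemma 3.2. Some $k$-closest protocol satisfies*
$$\frac{1+n\mathrm{Err}_\triangle}{1+n\mathrm{Err}}\ge1+\frac{|\psi(\rho_0)|-o(1)}{\varphi^2M}.$$

Its codebook consists of mutually orthogonal pairs with inner product $\rho_0$, recentered. These three statements are proved in Appendix B.

### 3.3 A Second-Order Expansion

A *pattern* consists of a real $\nu$, finitely many weights $q_m\ge0$ with any sum, and a correlation matrix $\rho$ of the same size. With $X\sim N(0,\rho)$ and $\omega_m=q_m-1$, its *cost* is
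$$\mathcal C(\nu,q,\rho)=\beta\sum\omega_m^2+\sum_{i\ne j}q_iq_j\psi(\rho_{ij})+\mathbb E\,B\Big(\nu-\sum\omega_m(1\{X_m>t\}-\alpha)\Big).$$
The cost has period one in $\nu$. We also write
$$\langle a,a'\rangle_q=\sum q_ma_ma'_m,\qquad\|a\|_q^2=\sum q_m|a_m|^2,\qquad(\mathsf Ra)_i=\sum_{j\ne i}\rho_{ij}q_ja_j.$$

The next lemma is the analytic core of the paper. It assumes no lower bound on the spectrum of $\rho$.

**Lemma 3.5.** *Let $\sum q_m=M$ and $1\le K\lesssim M^{4/5}$, and suppose that*
$$\sum\omega_m^2+\sum_{i\ne j}q_iq_j\rho_{ij}^2+|\langle\mathbf 1,\mathsf R\mathbf 1\rangle_q|\lesssim K,\qquad\|\mathsf R\mathbf 1\|_q^2\lesssim K^{3/2}.$$
*Let thresholds $t_m$, with average $s=\frac1M\sum q_mt_m$, satisfy $|t_m-t|\lesssim y_0$ and $\sum q_m(t_m-s)^2\lesssim y_0^2K/M$. Put $N=\sum q_m1\{X_m>t_m\}$, and let $N'\sim\mathrm{Bin}(M,\bar\Phi(s))$. Then, for every real $k$,*
$$\mathbb E|N-k|-\mathbb E|N'-k|=\gamma_M(k-M\bar\Phi(s))\Big[\mathcal C(k,q,\rho)-B(k)+\varphi^2\Big(\Big|\sum q_mu_m\Big|^2-M\Big)\Big]+O(KM^{-1/2-4\delta}),$$
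*where $\gamma_M$ is the density of $N(0,M\alpha(1-\alpha))$.*

The idea is that only coordinates near their thresholds matter. After a few indices are set aside, these coordinates have a well-conditioned covariance even when $\rho$ is singular, so independent noise can be extracted from them. Appendix C gives the proof.

For a configuration, define
$$W=\Big|\sum q_mu_m\Big|^2-M+\frac{2M(\bar r-r^*)}t,$$
$$K=1+(k-k^*)^2+\sum\omega_m^2+\sum_{i\ne j}q_iq_j\rho_{ij}^2+M\sum q_m(r_m-r^*)^2+|W|.$$

**Lemma 3.6.** *If $K\lesssim M^{4/5}$ and $\|\mathsf R\mathbf 1\|_q^2\lesssim K^{3/2}$, then*
$$\mathcal G=C_M+(k-k^*)^2+\mathcal C(k,q,\rho)+\varphi^2W+\frac{\varphi^2M}{t^2}\sum q_m\vartheta(r_m)+O(KM^{-\delta}).$$
*Here $C_M$ and the function $\vartheta$ depend only on $M$ and $\varepsilon$, and*
$$\vartheta(r)\ge c(r-r^*)^2-CM^{-4},\qquad\vartheta(r)=(r-r^*)^2+O((r-t)^4).$$

This follows by integrating Lemma 3.5 over the threshold (Appendix D).

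### 3.4 Exact Optimality of RRSC

Let $\varepsilon>\varepsilon_*$, so that $\mathcal C\ge0$. Taking extrema over all patterns, define
$$a_\pm=\inf_{\pm\nu>0}\frac{\nu^2+\mathcal C}{2|\nu|},\qquad\Omega(x)=\sup\,(2x\nu-\nu^2-\mathcal C).$$
These depend only on $\varepsilon$. We have $0\le\Omega(x)\le x^2$, and $\Omega(x)=0$ exactly when $-a_-\le x\le a_+$.

**Lemma 3.7.** $\dfrac16<\dfrac{25}{144}\le a_\pm\le\dfrac12-\dfrac{\varphi^2}{2\alpha}$.

The proof is in Appendix E.

**Theorem 3.8.** *Let $\varepsilon$ lie in a compact subset of $(\varepsilon_*,\infty)$, and let $0<\gamma<1$. There is $M_0$, depending only on this set and $\gamma$, such that the following hold for all $M\ge M_0$, $d\ge M-1$ and $n\ge1$.*

**(a)** *Every balanced protocol has $\mathrm{Err}\ge\mathrm{Err}_\triangle$.*

**(b)** *If $-(1-\gamma)a_-\le x\le(1-\gamma)a_+$, then $\mathrm{Err}^*=\mathrm{Err}_\triangle$, attained with $k=k_0$.*

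*In both cases, an optimal protocol must use the $k$-closest encoder of a centered regular simplex, for almost every $U$ and input. Moreover:*

**(c)** *For fixed $\varepsilon>\varepsilon_*$ and $M\to\infty$,*
$$\frac{1+n\mathrm{Err}_\triangle}{1+n\mathrm{Err}^*}=1+\frac{\Omega(x)+o(1)}{\varphi^2M^2}.$$

Lemma 3.6 forces any competitor to be close to the simplex. Its error term is then removed by concavity in the weights and analyticity in the Gram matrix. The details are in Appendix F.

As $\varepsilon$ sweeps an interval, $k^*$ passes order $M$ integers, so (b) covers asymptotically at least a third of that interval. As a check on (1), for $\varepsilon=6$ and $M=64,128,256$ it gives $k^*\approx1.3,\ 2.3,\ 4.2$. These round to the values $1,2,4$ found by simulation in [5].

### 3.5 Sums of Gaussian Order Statistics

**Corollary 3.9.** *Let $k$ be an integer with $k/M$ in a fixed compact subset of $(0,\alpha_*)$, and let $M$ be large. Among centered Gaussian vectors in $\mathbb R^M$ with unit variances, the expected sum of the $k$ largest coordinates is maximized exactly when all correlations equal $-1/(M-1)$. If instead $k/M$ lies in a fixed compact subset of $(\alpha_*,1/2)$, this vector is not a maximizer for large $M$.*

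The proof is at the end of Appendix F.

## 4 Discussion & Conclusion

The simplex can fail for two reasons. Below $\varepsilon_*$ the reason is geometric: negative correlations reduce the variance of the number of codewords in a cap. Above $\varepsilon_*$ only an arithmetic obstruction remains. When $k^*$ is far from an integer, changing a few message weights recovers part of the rounding loss. The schemes doing so in Appendix F have rotationally symmetric codebooks and beat all balanced protocols. Hence $k$-closest encoding is not optimal for those codebooks.

**Future Work.** Below the threshold we expect pairs to be optimal to first order.

**Conjecture 4.1.** *For $\varepsilon<\varepsilon_*$, $\inf\mathcal G=(\beta+\min\psi+o(1))M$.*

**Limitations.** We have not computed $M_0$, and the proof would give a very large value. The results do not cover small alphabets, $M>d+1$, or $\varepsilon$ growing with $M$. Exact optimality is undecided at $\varepsilon=\varepsilon_*$ and at the window endpoints, and $a_\pm$ are given only variationally. Where RRSC fails, we do not identify the exact optimizer.

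## A Proof of Lemma 3.1

Take independent uniform inputs, each of the form $v=g/|g|$. Fix a user and a value of $U$. Let $p_m=\inf_vQ(m|v)$, or $p_m=p$ in the balanced case. Define $q$ and $k$ by $p_m=q_m/(M+\lambda k)$ and $\sum q_m=M$. Privacy gives
$$Q(m|v)=\frac{q_m(1+\lambda h_m(v))}{M+\lambda k},\tag{4}$$
with $h(v)$ feasible in (2). Let $z_m=\mathbb E[g\,|\,m]=\chi\,\mathbb E[v\,|\,m]$. Then
$$\chi^2\,\mathbb E\big|\mathbb E[v|m]\big|^2=2\,\mathbb E\sum_mQ(m|v)Y_m\le2\Psi(q,k,z).\tag{5}$$
Given $U$, the users' posterior means are independent and centered. So the posterior mean of $\bar v$ has second moment at most $2\sup\Psi/(n\chi^2)$.

An unbiased estimate $\hat v$ has $\mathbb E\langle\hat v,\bar v\rangle=\mathbb E|\bar v|^2=1/n$. Cauchy–Schwarz gives $\mathbb E|\hat v|^2\ge\chi^2/(2n\sup\Psi)$, and $\mathrm{Err}\ge\mathbb E|\hat v|^2-1/n$. Equality requires, almost surely, that $(q,k,z)$ maximizes $\Psi$ and that $h(v)$ attains (2).

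Conversely, suppose all codewords have length $r$. Rotate them by a Haar orthogonal matrix $O$, independently for each user, and use (4) with the maximizing $h$. This $h$ depends only on the direction of $g$. We have $\Psi=rA-r^2/2\le A^2/2$, where $A=\chi\,\mathbb E\langle Ou_m,v\rangle$ and $m$ is the random message. By equivariance, $(\chi/A)Ou_m$ is unbiased. Averaging over users gives $1+n\mathrm{Err}=\chi^2/A^2$. For the simplex, optimize over $r$ and $k$. ∎

## B Proofs of Lemmas 3.2 and 3.3 and Theorem 3.4

**Proof of Lemma 3.2.** For $\rho>0$, $\psi(\rho)$ is positive. For $0<\sigma\le1$,
$$\frac{\psi(-\sigma)}{\varphi^2}=\int_0^\sigma\Big(1-\frac{e^{-t^2v/(1-v)}}{\sqrt{1-v^2}}\Big)dv.$$
This is continuous and strictly increasing in $t$, and negative at $t=0$. Together with the expansion of $\psi$ at $0$, this gives everything except $\varepsilon_*<1$.

Since $-\ln(1-v^2)\le v^2/\sqrt{1-v^2}$, the integrand is nonnegative once
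$$t^2\ge\max_v\frac v2\sqrt{\frac{1-v}{1+v}}.$$
The maximum is attained at $v=(\sqrt5-1)/2$ and is below $0.151<0.39^2$. At $\varepsilon=1$ we have $t>0.39$, because $\mathbb E(Z-0.39)_+>0.23$. ∎

**Proof of Lemma 3.3.** Put $\tau=t^2/2+ty$ in (2). Then $Y_m>\tau$ exactly when
$$X_m>t_m(y):=t+\frac{(r_m-t)^2}{2r_m}+\frac{ty}{r_m}.$$
Let $N(y)=\sum q_m1\{X_m>t_m(y)\}$. The objective on the right of (2) has derivative $t(k-N(y))$ in $y$. So its minimum is its value at $y=0$ minus $tD$, where
$$D=\int_0^\infty(N(y)-k)_+\,dy+\int_{-\infty}^0(k-N(y))_+\,dy.$$
Consequently
$$\mathcal G=\frac{2\varphi^2M^2}{t^2}\cdot\frac{\sum q_m\ell(r_m)+\lambda t\,\mathbb ED}{M+\lambda k},\tag{6}$$
where $\ell(r)=r\,[\sigma-\lambda\mathbb E(Z-\sigma)_+]$ with $\sigma=t+(r-t)^2/(2r)$. The bracket vanishes at $\sigma=t$ and has derivative $1+\lambda\bar\Phi(\sigma)$. Hence
$$\ell(r)\asymp(r-t)^2,\qquad\ell(r)=\tfrac12(1+\lambda\alpha)(r-t)^2+O((r-t)^4).\tag{7}$$

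Assume $\sum q_m(r_m-t)^2\lesssim1$. We claim:

- (i) $\mathbb ED\gtrsim V/M$.
- (ii) If $V\lesssim M$, then restricting the integrals in $D$ to $|y|\le y_0$ changes $\mathbb ED$ negligibly, and $\mathbb ED=V/(2\varphi M)+O(M^{-1/5})$.

These claims, (6) and (7) give the lemma, because $|k-\alpha M|\le\sqrt V$.

The Hermite components of degrees one and two show that
$$M\le\Big|\sum q_mu_m\Big|^2+\sum_{i,j}q_iq_j\rho_{ij}^2\lesssim V\le M^2.$$
Let $N_0=\sum q_m1\{X_m>t\}-k$. By (G2), $\|N_0\|_p\lesssim_p\sqrt V$, and so $\mathbb E|N_0|\gtrsim\sqrt V$.

For $|y|\le1$, replacing $t_m(y)$ by $t+y$ changes the $m$-th indicator with probability $O((r_m-t)^2+|y||r_m-t|)$. The weighted count between $t$ and $t+y$ has variance $O(|y|V)$, by splitting off its linear part. Therefore
$$\mathbb E|N(y)-k-(N_0-M\varphi y)|\lesssim\sqrt{|y|V}+My^2+1.\tag{8}$$
Integrate over $|y|\le y_1=\kappa\sqrt V/M$, with $\kappa$ a small constant. This gives
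$$\mathbb ED\ge y_1\sqrt V\,(c-C\sqrt\kappa-C/\sqrt V),$$
which proves (i).

If $V\lesssim M$, then $\mathbb EN(\pm y_0)-k=\mp\varphi M^{1/2+\delta}+O(\sqrt M)$. Splitting off the linear part and using (G2), the centered $L^p$ norms of $N(\pm y_0)$ are $O_p(\sqrt M)$. So the event $N(y_0)<k<N(-y_0)$ is overwhelming. Also $tD\le\sum q_m|Y_m-t^2/2|$, which has $L^2$ norm $O(M)$. This justifies the truncation. Now integrate (8) over $|y|\le y_0$, and use
$$\int_0^\infty(|N_0|-M\varphi y)_+\,dy=\frac{N_0^2}{2\varphi M}.$$
The error is $O(M^{-1/4+2\delta})$, which proves (ii). ∎

**Proof of Theorem 3.4.** Take $\lfloor M/2\rfloor$ mutually orthogonal pairs of unit vectors with inner product $\rho_0$, and one more orthogonal vector if $M$ is odd. Subtract their average and rescale each vector to length $t$.

The resulting codebook spans at most $M-1$ dimensions. Its correlations have moved by $O(1/M)$, and $|\sum u_m|=O(1/M)$. With $q=\mathbf 1$ and $k=\lfloor\alpha M\rfloor$, (3) gives $V=(\beta+\psi(\rho_0))M+O(1)$.

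A regular simplex with $q=\mathbf 1$ has $V\ge\beta M-O(1)$ for every $k$. Apply Lemmas 3.3 and 3.1. ∎

## C Proof of Lemma 3.5

We use the identity
$$\mathbb E|N-k|=\frac1\pi\int_{\mathbb R}\frac{1-\mathrm{Re}\,\mathbb Ee^{i\theta(N-k)}}{\theta^2}\,d\theta.\tag{9}$$
Write $\Sigma=(\rho_{ij})$, $\alpha_m=\bar\Phi(t_m)$, $\alpha_s=\bar\Phi(s)$ and $\zeta_m=e^{i\theta q_m}-1$. Fix three scales,
$$\eta=\log^{-2}M,\qquad\eta_1=M^{-10\delta},\qquad\eta_2=M^{-100\delta}.$$
Mixing $\Sigma$ with $I$ in proportion $M^{-100}$ changes both sides of the lemma by $O(M^{-10})$. So we may assume $\Sigma\succeq M^{-100}I$. The hypotheses give
$$\max q_m\lesssim\sqrt K,\qquad\big\|(\sqrt{q_iq_j}\,\rho_{ij})\big\|\lesssim\sqrt K,\qquad\|\mathsf Ra\|_q\lesssim\sqrt K\|a\|_q.\tag{10}$$

### C.1 Independent noise near the thresholds

**Claim C.1.** *There is $J\subset[M]$ with $|J^c|\lesssim K\log^4M$ such that $q_m\in[\frac12,2]$ and $\sum_{j\in J\setminus m}\rho_{mj}^2\le2$ for $m\in J$. Moreover, $X$ can be coupled with a vector*
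$$\hat X=\bar X+\eta\,(Z_m1\{m\in J\})_m,$$
*where $(Z_m)$ is standard and independent of $\bar X$, so that the following event is overwhelming: for every $m$, either $\hat X_m=X_m$, or both lie on the same side of $t_m$ at distance at least $1/32$.*

*Proof.* Start with the set $J$ of indices having $q_m\in[\frac12,2]$ and $\sum_{j\ne m}q_j\rho_{mj}^2\le1$. It omits $O(K)$ indices, and $\|\Sigma_{JJ}-I\|_F^2\lesssim K$. By interlacing, $\Sigma$ has $O(K)$ eigenvalues below $1/2$. We also get $\|\Sigma\|\lesssim K$.

Thus $\Sigma^{-1}\preceq2(I+LL^\top)$, where $L$ has $O(K)$ columns and $\|L\|^2\le M^{100}$. Denote its rows by $L_m$, and put $G_J=I+\sum_{m\in J}L_mL_m^\top$.

While some $m\in J$ has $L_m^\top G_J^{-1}L_m>\mu:=\log^{-3}M$, remove it from $J$. Each removal multiplies $\det G_J$ by less than $1-\mu$. Since $1\le\det G_J\le M^{O(K)}$, there are $O(K\log^4M)$ removals.

For the final $J$, let $a_m=G_J^{-1/2}L_m$, and let $P$ be the Gram matrix of these vectors. Then $|a_m|^2\le\mu$ and $\sum_Ja_ma_m^\top\preceq I$. The conditional covariance of $X_J$ given $X_{J^c}$ is
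$$((\Sigma^{-1})_{JJ})^{-1}\succeq\tfrac12(I+L_JL_J^\top)^{-1}=\tfrac12(I-P).$$
So we can write $X_J=X^0+X^1+\sqrt2\,\eta X^2$, where $X^1\sim N(0,(I-P)/4)$, $X^2\sim N(0,I-P)$ and $(X^0,X_{J^c})$ are independent.

Let $S=\{m\in J:|X_m^0+X_m^1-t_m|\le1/16\}$. Choose a Lipschitz $\phi_0$ between the indicators of $[-\frac1{16},\frac1{16}]$ and $[-\frac18,\frac18]$, and set
$$H=\sum_{m\in J}\phi_0(X_m^0+X_m^1-t_m)\,a_ma_m^\top.$$
Condition on $X^0$. Each $X^1_m$ has density at most $1$, so $\mathbb EH\preceq I/4$.

Apply (G3) with $p=\log^2M$. By Jensen's inequality, the independent copy of $X^1$ may be replaced by a standard Gaussian vector. Since $\sum(a_ma_m^\top)^2\preceq\mu I$, the $L^p$ norm of $\|H-\mathbb EH\|$ is $O(\sqrt{\mu p})=o(1)$. Hence $\|P_{SS}\|\le\|H\|\le1/2$ with overwhelming probability.

On this event, given $(X^0,X^1,X_{J^c})$, the vector $\sqrt2X^2_S$ has covariance at least $I$. Split it as $X^3_S+Z_S$ with independent summands and $Z_S$ standard. Let $\bar X$ equal $X^0+X^1+\eta X^3$ on $S$, $X^0+X^1$ on $J\setminus S$, and $X$ on $J^c$. Draw the other coordinates of $Z$ afresh. Off the event, take $\bar X=X$ and draw all of $Z$ afresh.

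With overwhelming probability, all of $\sqrt2\eta|X^2_m|$ and $\eta|Z_m|$ are below $1/32$. This proves the claim. ∎

### C.2 Decay of the characteristic function

Let $w_m\in[0,4]$, $m\in J$, have sum $\bar w\ge1$. The row bound in Claim C.1 gives $\sum_{i,j\in J}w_iw_j|\rho_{ij}|\lesssim\bar w^{3/2}$. Apply Gaussian concentration to Lipschitz functions above and below the indicator of an interval. For $\eta'\le1$, we obtain
$$\sum_Jw_m1\{|X_m-t_m|\le\eta'\}\asymp\eta'\bar w\quad\text{except with probability }4e^{-c\eta'^4\sqrt{\bar w}}.\tag{11}$$

Let $\mathcal A=\{\theta:\sum_J|\zeta_m|^2<M^{2\delta}\}$. We show that $\mathbb Ee^{i\theta N}$ is negligible, uniformly for $\theta\notin\mathcal A$.

Take $w_m=|\zeta_m|^2$ and $\eta'=\eta$. By the coupling, the estimate in (11) holds for $\hat X$ with overwhelming probability. By Markov's inequality, with overwhelming probability over $\bar X$,
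$$\sum_Jw_m\,\mathbb P(|\hat X_m-t_m|\le\eta\mid\bar X)\gtrsim\eta\bar w.$$
Put $p_m=\mathbb P(\hat X_m>t_m\mid\bar X)$. Gaussian tail bounds show that the $m$-th probability in this sum is $O(\sqrt{p_m(1-p_m)})$. Cauchy–Schwarz gives $\sum w_mp_m(1-p_m)\gtrsim\eta^2\bar w$. The conditional characteristic function has modulus $\prod_J(1-w_mp_m(1-p_m))^{1/2}$, which is therefore negligible.

Next, $|\zeta_m(\theta-\theta')|\le|\zeta_m(\theta)|+|\zeta_m(\theta')|$, and $|\zeta_m(\theta)|\gtrsim|\theta|$ for $m\in J$ and $|\theta|\le1$. Thus
$$\text{two points of }\mathcal A\text{ at distance at most }1\text{ are at distance at most }Cy_0.\tag{12}$$

### C.3 The central arc

For $|\theta|\le Cy_0$ we prove
$$\mathbb Ee^{i\theta N}=\Big(1-\frac{\theta^2\Delta}2\Big)\mathbb Ee^{i\theta N'}+O\big(\theta^2K\sqrt{\eta_1}+|\theta|KM^{-3/2}+M^{-90}\big),\tag{13}$$
where
$$\Delta=\alpha(1-\alpha)\sum\omega_m^2+\varphi^2\langle\mathbf 1,\mathsf R\mathbf 1\rangle_q+\sum_{i\ne j}q_iq_j\psi(\rho_{ij}).$$
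In this range $|\theta|\sqrt K\lesssim M^{-1/10+\delta}$.

**Two moment bounds.** Let $X$ have covariance $\Sigma_\tau=(1-\tau)I+\tau\Sigma$, and let $X'$ be a $\sigma$-correlated copy. Call a family $a_m=a_m(X_m,X'_m)$ *$L$-regular* if $|a_m|,|\nabla a_m|\le L$ and $\|\mathbb Ea-a_*\mathbf 1\|_q\le L$ for some scalar $|a_*|\le L$. For $L$-regular families $a,a'$,
$$\sum_mq_m\|(\mathsf Ra)_m\|_4^2\lesssim L^2K^{3/2},\qquad\|\langle a,\mathsf Ra'\rangle_q\|_2\lesssim L^2K.\tag{14}$$

For the first bound, $\|\mathsf R\,\mathbb Ea\|_q\lesssim LK^{3/4}$. By (10) and Gaussian concentration, the squared centered $L^4$ norm of $(\mathsf Ra)_m$ is $O(L^2\sqrt K\sum_{j\ne m}q_j\rho_{mj}^2)$. Now sum over $m$.

For the second bound, the mean is $O(L^2K)$ by the hypotheses and the estimate $|\mathrm{Cov}(a_i,a'_j)|\lesssim L^2|\rho_{ij}|$. By Poincaré's inequality, (10) and the first bound, the variance is $O(\sqrt K\cdot L^4K^{3/2})$.

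**Step 1: smoothing on $J$.** Convolve $1\{\cdot>0\}$ with a fixed smooth real kernel rescaled to $[-\eta_1,\eta_1]$, and call the result $h$. Choose the kernel with integral one and vanishing moments of orders $1,\dots,\lceil20/\delta\rceil$. For $m\in J$, replace the factor $1+\zeta_m1\{X_m>t_m\}$ of $e^{i\theta N}$ by
$$1+\zeta_mh(X_m-t_m)=:e^{i\theta q_mf_m(X_m)},$$
where $f_m$ is defined by the principal logarithm.

This factor has squared modulus $1+|\zeta_m|^2h(h-1)$. So the product has modulus at most
$$\exp\big(C\theta^2\,\#\{m\in J:|X_m-t_m|\le\eta_1\}\big)\le e^{CM^{2\delta}}.$$
By (11), the modulus is at most $2$ except with probability $e^{-M^{1/3}}$, under every $\Sigma_\tau$. We may therefore treat the product as bounded, at negligible cost. Under $\hat X$ its second moment is bounded too, since given $\bar X$ the coordinates enter their windows independently with probabilities at most $\eta_1/\eta$.

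By Claim C.1 we can evaluate both the old and the new product at $\hat X$. Given $\bar X$, their expectations factor. The vanishing moments make corresponding factors differ by $O(M^{-100})$. So the replacement costs $O(M^{-90})$.

For $m\in J$ and $j\le3$, we have $f_m^{(j)}=h^{(j)}(\cdot-t_m)+O(|\theta|\eta_1^{-j})$. The error vanishes outside the window. In particular,
$$\mathbb Ef_m'=\mathbb E[X_mf_m(X_m)]=\varphi(t_m)+O(\eta_1y_0).\tag{15}$$

**Step 2: smoothing on $J^c$.** For $m\notin J$, write $1\{y>t_m\}=\alpha_m+\varphi(t_m)y+e_m(y)$, where $e_m$ has rank two. Put
$$\tilde e_m(y)=\mathbb E\,e_m\big(\sqrt{1-\eta_2^2}\,y+\eta_2Z\big),\qquad f_m(y)=\alpha_m+\varphi(t_m)y+\tilde e_m(y).$$
Then $\|e_m-\tilde e_m\|_2\lesssim\sqrt{\eta_2}$, and $|f_m^{(j)}|\lesssim\eta_2^{-j}$ for $1\le j\le3$. With (15), this gives
$$\|\mathbb Ef'-\varphi(s)\mathbf 1\|_q\lesssim\sqrt{\eta_1}.\tag{16}$$

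Let $F=\exp(i\theta\sum q_mf_m(X_m))$, $H=\sum_{J^c}q_me_m(X_m)$ and $\tilde H=\sum_{J^c}q_m\tilde e_m(X_m)$. Write $F=F_1e^{i\theta\tilde H}$. The product from Step 1 is $F_1e^{i\theta H}$. We have
$$|e^{i\theta H}-e^{i\theta\tilde H}-i\theta(H-\tilde H)|\le\theta^2|H-\tilde H|(|H|+|\tilde H|).$$
By (G2), the right side has mean $O(\theta^2\sqrt{\eta_2}K\log^4M)$.

For the linear term, shift the Hermite series of $e_m-\tilde e_m$ down by two degrees to get $\kappa_m$, with $\|\kappa_m\|_2\lesssim\sqrt{\eta_2}$. Two integrations by parts give
$$\mathbb E[(e_m-\tilde e_m)(X_m)F_1]=\mathbb E\Big[\kappa_m(X_m)F_1\Big(-\theta^2\big(q_m\varphi(t_m)+(\mathsf Ra)_m\big)^2+i\theta\sum_{j\in J}q_j\rho_{mj}^2f_j''\Big)\Big].$$
Here $a_j=f_j'$ on $J$ and $a_j=\varphi(t_j)$ on $J^c$, which is an $O(\eta_1^{-2})$-regular family. Multiply by $\theta q_m$, sum over $J^c$, and use (14) and $\sum_{J^c}q_m^3\lesssim K^{3/2}\log^4M$. The result is
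$$O(\theta^2K\sqrt{\eta_2}\,\eta_1^{-4}\log^4M)=O(\theta^2K\sqrt{\eta_1}).$$

Thus $\mathbb Ee^{i\theta N}=\mathbb EF$ within the error of (13). Steps 1 and 2 also apply, with the same $J$ and $f_m$, when the coordinates are independent.

**Step 3: interpolation.** Let $v=\mathsf Rf'$ and $\mathcal Q=\langle f',v\rangle_q$. Let $\mathbb E_\tau$ denote expectation under $\Sigma_\tau$. Then
$$\frac d{d\tau}\mathbb E_\tau F=-\frac{\theta^2}2\,\mathbb E_\tau[F\mathcal Q],$$
and (G1) gives
$$\mathrm{Cov}_\tau(F,\mathcal Q)=2i\theta\int_0^1\mathbb E\Big[F(X)\sum_mq_mf_m''(X'_m)\,v_m(X')\big(q_mf_m'(X_m)+\tau v_m(X)\big)\Big]d\sigma.$$

We claim that the inner sum has $L^2$ norm $O(K^{3/2}\eta_2^{-C})$. Cauchy–Schwarz and the first bound in (14) handle three parts of it:

- the terms containing $\tau v_m(X)$;
- the other terms with $m\notin J$;
- the error in replacing the inner factor $q_m$ by $1$ on $J$.

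What remains is $\sum_Jq_ma_mv_m(X')$, with $a_m=f_m''(X_m')f_m'(X_m)$. For $m\in J$, the mean $\mathbb Ea_m$ is within $O(y_0\eta_1^{-C})$ of a common value $a_*$. Set $a_m=a_*$ on $J^c$, which adds terms controlled in the same way. The family is now $O(\eta_2^{-C})$-regular, so the second bound in (14) proves the claim.

Also $|\mathbb E_\tau F-\mathbb E_0F|\lesssim\theta^2K\eta_2^{-C}$ by (14). For small $\delta$ we have $|\theta|\sqrt K\eta_2^{-C}\le\sqrt{\eta_1}$. Integrating in $\tau$ therefore gives
$$\mathbb E_1F=\Big(1-\frac{\theta^2}2\sum_{i\ne j}q_iq_j\mathrm{Cov}_1(f_i,f_j)\Big)\mathbb E_0F+O(\theta^2K\sqrt{\eta_1}).$$
Each $f_m$ is within $O(\sqrt{\eta_1})$ of $1\{\cdot>t\}$ in $L^2$. Hence
$$\mathrm{Cov}_1(f_i,f_j)=\rho_{ij}\,\mathbb Ef_i'\,\mathbb Ef_j'+\psi(\rho_{ij})+O(\sqrt{\eta_1}\rho_{ij}^2).$$
By (16), the double sum equals $\Delta-\alpha(1-\alpha)\sum\omega_m^2+O(K\sqrt{\eta_1})$.

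**Step 4: independent coordinates.** Write $\log(1+(e^{i\theta}-1)p)=i\theta p+\theta^2\Lambda(\theta,p)$. Here $\Lambda$ is smooth for small $\theta$, and $\Lambda(0,p)=-p(1-p)/2$.

The definition of $s$ gives $\sum q_m(\alpha_m-\alpha_s)=O(KM^{-3/2})$. Also $\sum q_m^2|\alpha_m-\alpha_s|\lesssim Ky_0$. Expand $q\mapsto q^2\Lambda(\theta q,\alpha_s)$ at $q=1$, and use $\sum\omega_m=0$. This yields
$$\sum\log(1+\zeta_m\alpha_m)-M\log(1+(e^{i\theta}-1)\alpha_s)=-\frac{\theta^2}2\alpha(1-\alpha)\sum\omega_m^2+O(\theta^2K\sqrt{\eta_1}+|\theta|KM^{-3/2}).$$
Together with Step 3, this proves (13).

Insert (13) into (9). The range $|\theta|\le M^{-10}$ contributes $O(M^{-8})$ to the difference, directly from $0\le N,N'\le M$ and $|k|\le2M$. We may assume the latter, since outside $[0,M]$ the left side of the lemma is $\pm\mathbb E(N-N')=O(KM^{-3/2})$ and $\gamma_M$ is negligible. On the central arc,
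$$\mathbb Ee^{i\theta N'}=e^{i\theta M\alpha_s-\theta^2M\alpha(1-\alpha)/2}+O(M^{-1/2+3\delta}).$$
So the central arc contributes
$$\gamma_M(k-M\alpha_s)\,\Delta+O(KM^{-1/2-4\delta})\tag{17}$$
to $\mathbb E|N-k|-\mathbb E|N'-k|$.

### C.4 The remaining arcs

Let $\omega^\circ_m=\omega_m$ if $q_m\ge\frac12$, and $\omega_m^\circ=q_m$ otherwise. Put $T=\sum\omega_m^\circ1\{X_m>t\}-k$. Since $B$ is even and periodic, $\mathbb EB(T)$ is the last term of $\mathcal C(k,q,\rho)$. We show that the range $|\theta|>Cy_0$ contributes
$$\gamma_M(k-M\alpha_s)\,[\mathbb EB(T)-B(k)]+O(KM^{-1/2-4\delta}).\tag{18}$$

By Section C.2, both this contribution and the main term of (18) are $O(y_0)$. So (18) holds if $K\ge M^{5\delta}$.

Assume $K<M^{5\delta}$. By (12), frequencies beyond $2\pi M^{5\delta}$ contribute $O(M^{-1/2-4\delta})$. For $\theta\in\mathcal A$ we have $\sqrt{|J|}\,|e^{i\theta}-1|\lesssim M^\delta+|\theta|\sqrt K$. So it suffices to consider
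$$\theta=2\pi j+\theta',\qquad0<|j|\le M^{5\delta},\qquad|\theta'|\le M^{-1/2+8\delta}.$$
On these arcs we claim that
$$\mathbb Ee^{i\theta(N-k)}=e^{i\theta'(M\alpha_s-k)-\theta'^2M\alpha(1-\alpha)/2}\,\mathbb Ee^{2\pi ijT}+O(M^{-30\delta}).\tag{19}$$

Only $O(K)$ weights are below $\frac12$, so $\sum|t_m-s|\lesssim Ky_0$. We may therefore set every $t_m=s$. Let $f$ be the smoothing of $1\{\cdot>s\}$ from Step 2, and put
$$\tilde N=\sum q_m(f(X_m)-\alpha_s),\qquad\tilde T=\sum\omega_m^\circ f(X_m)-k,\qquad E(\theta')=e^{i\theta'\tilde N+2\pi ij\tilde T}.$$
Hadamard powers of $\Sigma$ have norm at most $\|\Sigma\|\lesssim K$. Hence $\mathrm{Var}\sum c_me(X_m)\lesssim K|c|^2\|e\|_2^2$ for every vector $c$ and function $e$. Also $|\sum\omega_m^\circ|\lesssim K$. It follows that $\theta'(N-M\alpha_s-\tilde N)$ and $j(T-\tilde T)$ are $O(M^{-30\delta})$ in $L^2$, whether $T$ uses the threshold $t$ or $s$. So it suffices to compute $\mathbb EE(\theta')$.

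By (G1), with $v=\mathsf Rf'$,
$$\frac d{d\theta'}\mathbb EE=-\int_0^1\mathbb E\Big[E\sum_m(\theta'q_m+2\pi j\omega_m^\circ)f'(X_m)\big(q_mf'(X_m')+v_m(X')\big)\Big]d\sigma.$$
The inner sum equals $\theta'M\,\mathbb E[f'(X_1)f'(X_1')]$ up to $O(M^{C\delta})$ in $L^1$. For the terms containing $v_m$, use Cauchy–Schwarz, (14) and $\sum_{q_m>0}(\omega_m^\circ)^2/q_m\lesssim K$. For the others, use Poincaré's inequality with $\|\Sigma\|\lesssim K$, together with $\sum q_m^2=M+O(K)$ and $\sum\omega_m^\circ q_m=O(K)$.

Since $\int_0^1\mathbb E[f'(X_1)f'(X_1')]\,d\sigma=\mathrm{Var}f$, solving the differential equation gives
$$\mathbb EE(\theta')=e^{-\theta'^2M\,\mathrm{Var}f/2}\,\mathbb EE(0)+O(M^{-1/2+C\delta}).$$
As $\mathrm{Var}f=\alpha(1-\alpha)+O(\sqrt{\eta_2})$, this proves (19).

Integrating (19) in (9) gives
$$-\gamma_M(k-M\alpha_s)\sum_{j\ge1}\frac{\mathbb E\cos2\pi jT}{\pi^2j^2}+O(M^{-1/2-4\delta}).$$
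The same holds for $N'$, with $T=-k$. The Fourier series of $B$ now gives (18).

Finally, add (17) and (18), and use $\langle\mathbf 1,\mathsf R\mathbf 1\rangle_q=|\sum q_mu_m|^2-M-\sum\omega_m^2$. ∎

## D Proof of Lemma 3.6

We compare with the reference configuration that has $q=\mathbf 1$, the same $k$, and orthogonal codewords of length $\bar r$. Mark its quantities by a superscript $0$. Both configurations satisfy the assumptions of (ii) in Appendix B, and $M|\bar r-t|\lesssim\sqrt K$.

**The reference.** Let $S_k$ be the expected sum of the $k$ largest of $M$ independent standard normals, interpolated linearly in $k$. Let $I(p)=\varphi(\bar\Phi^{-1}(p))$, so that $I'(\alpha)=t$ and $I''=-1/I$. For integer $k$, conditioning on all coordinates but one gives $S_k=M\,\mathbb EI(P)$, where $P\sim\mathrm{Beta}(k,M-k)$.

Taylor expansion at $p=k/M$, followed by linear interpolation, gives
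$$S_k=MI(p)-\frac{p(1-p)}{2I(p)}+\frac{s_2(p)}M-\frac{B(k)}{2MI(p)}+O(M^{-3/2}),$$
with $s_2$ smooth near $\alpha$. Also
$$\frac{\lambda I(p)}{1+\lambda p}=t-\frac{t(p-\alpha)^2}{2\varphi^2}+O(|p-\alpha|^3).$$
The definition (1) says that $k^*-\alpha M=-\frac{\varphi^2}2\frac d{dp}\frac{p(1-p)}{I(p)^2}\big|_{p=\alpha}$. Completing the square therefore gives
$$A_k:=\frac{\lambda S_k}{M+\lambda k}=r^*-\frac tM+\frac{a}{M^2}-\frac{t\,[(k-k^*)^2+B(k)]}{2\varphi^2M^2}+O(KM^{-5/2}),$$
where $a$ depends only on $\varepsilon$. Since $\Psi^0=\bar rA_k-\bar r^2/2$,
$$\mathcal G^0=C_M+(k-k^*)^2+B(k)+\frac{2\varphi^2M(\bar r-r^*)}t+\frac{\varphi^2M^2(\bar r-r^*)^2}{t^2}+O(KM^{-1/2}).\tag{20}$$

**The difference.** Up to a negligible error,
$$\mathbb ED=\frac12\int_{-y_0}^{y_0}\mathbb E\big[|N(y)-k|+\mathrm{sgn}(y)(N(y)-k)\big]dy.$$
Replace $t_m(y)$ by $t+y-y(r_m-t)/t$ if $|r_m-t|\le t/2$, and by $t+y$ otherwise. Replace the reference threshold by the weighted average $s(y)$ of these new thresholds. Each count changes by $O(K/M)$ in $L^1$.

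Lemma 3.5 now applies, and the means of the two counts differ by $O(KM^{-3/2})$. The function $s(y)$ is affine with slope $1+O(\sqrt K/M)$, so
$$\int_{-y_0}^{y_0}\gamma_M(k-M\bar\Phi(s(y)))\,dy=\frac{1+O(M^{-1/3})}{\varphi M}.$$
By (6) and (7),
$$\mathcal G-\mathcal G^0=\mathcal C-B(k)+\varphi^2\Big(\Big|\sum q_mu_m\Big|^2-M\Big)+\frac{\varphi^2M}{t^2}\Big[\sum\frac{2q_m\ell(r_m)}{1+\lambda\alpha}-M(\bar r-t)^2\Big]+O(KM^{-\delta}).$$
Add (20) and set
$$\vartheta(r)=\frac{2\ell(r)}{1+\lambda\alpha}-(r-t)^2+(r-r^*)^2.$$
The stated properties of $\vartheta$ follow from (7) and $r^*-t=O(1/M)$. ∎

## E Proof of Lemma 3.7

For the upper bound, take a single weight $q_1\in\{0,2\}$ and $\nu=-\omega_1\alpha$. The argument of $B$ is an integer, so $\mathcal C=\beta$. Thus $a_\pm\le(\alpha^2+\beta)/(2\alpha)=\frac12-\frac{\varphi^2}{2\alpha}$.

For the lower bound, fix a pattern and let $c_0=6/5$. Independently for each $m$, let $X'_m=X_m$ with probability $\pi_m=\min(1,(1+c_0)q_m)$. Otherwise let $X_m'$ be a fresh standard normal. Write $1\{y>t\}=\alpha+\varphi y+e(y)$, and put
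$$Y=\varphi\sum(X_m'-q_mX_m),\qquad H=\sum\big(e(X_m')-q_me(X_m)\big),\qquad T=\nu+Y+H.$$
Then $T$ differs by an integer from the argument of $B$ in $\mathcal C$. The variable $Y$ is symmetric, $\mathbb EH=0$, and
$$\mathbb EH^2=\beta\sum(q_m^2-2q_m\pi_m+1)+\sum_{i\ne j}(q_i-\pi_i)(q_j-\pi_j)\psi(\rho_{ij}).$$

We have $|q_m-\pi_m|\le c_0q_m$ and $q_m^2-2q_m\pi_m+1\le c_0^2\omega_m^2$. For $\pi_m<1$, the latter follows from
$$\min_q\big[c_0^2(1-q)^2+(1+2c_0)q^2\big]=\frac{c_0^2(1+2c_0)}{(1+c_0)^2}>1.$$
As $\psi\ge0$, we get $\mathbb EH^2+\mathbb EB(T)\le c_0^2\,\mathcal C$.

For fixed $y$, the function $(T-y)^2+B(T)$ is affine in $T$ between consecutive integers. So it is at least $\mathrm{dist}(y,\mathbb Z)^2$. Take $y=Y\pm\frac14$ to obtain
$$(\nu\mp\tfrac14)^2+\mathbb EH^2+\mathbb EB(T)\ge\mathbb E\,\mathrm{dist}(Y+\tfrac14,\mathbb Z)^2\ge\tfrac1{16}.$$
The last step uses the symmetry of $Y$ and $\mathrm{dist}(\frac14+Y,\mathbb Z)+\mathrm{dist}(\frac14-Y,\mathbb Z)\ge\frac12$. Hence $c_0^2(\nu^2+\mathcal C)\ge|\nu|/2$, and $a_\pm\ge1/(4c_0^2)=25/144$. ∎

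## F Proofs of Theorem 3.8 and Corollary 3.9

### F.1 Lifting

The *lift* of a codebook $z^\circ$ is $z_m=z_m^\circ+r^*e/\sqrt M$, where $e$ is a unit vector orthogonal to all $z_m^\circ$. Lifting lowers $\Psi$ by exactly $r^{*2}/(2M)$, so it preserves comparisons. The orthogonal codebook of length $r^*$ is the lift of a centered regular simplex. In what follows, $r_m,u_m,\rho,K$ and $\mathcal G$ refer to the lift.

Put $w=\sum q_mz_m^\circ/r_m$, $\bar b=\frac1M\sum q_mr^*/r_m$ and $K'=K-|W|$. Then
$$\Big|\sum q_mu_m\Big|^2=|w|^2+M\bar b^2,\qquad(\mathsf R\mathbf 1)_m=\langle u_m,w\rangle+\frac{\bar b\,r^*}{r_m}-q_m.$$
Suppose $K'+|w|^2\lesssim M^{4/5}$. Since $r_m\ge r^*/\sqrt M$,
$$\bar b=1-\frac{\bar r-r^*}{r^*}+O(K'M^{-3/2}),\qquad\sum q_m\Big(\frac{r^*}{r_m}-1\Big)^2\lesssim K'.$$
Using (10) for the term $\langle u_m,w\rangle$, we obtain
$$W=|w|^2+O(K'M^{-1/2}),\qquad\|\mathsf R\mathbf 1\|_q^2\lesssim K^{3/2}.\tag{21}$$
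So Lemma 3.6 applies to such lifts.

### F.2 Every competitor is close to the simplex

Let $\Psi(q,k,z^\circ)\ge\Psi_\triangle$. Its lift is then at least as good as the orthogonal codebook of length $r^*$ with parameters $(\mathbf 1,k_0)$. By (6) and (ii) in Appendix B,
$$\mathcal G\le(\beta+\varphi^2)M+O(M^{4/5}).$$
Lemma 3.3 gives $\bar r=t+O(M^{-1/2})$. By Jensen's inequality, $M\bar b^2\ge M(r^*/\bar r)^2\ge M-O(\sqrt M)$. Substitute this into (3), and use Lemma 3.3 again together with $\psi(\rho)\ge c\rho^2$. We get $K'+|w|^2\lesssim M^{4/5}$.

Now apply Lemma 3.6 to both configurations. The orthogonal one has $\mathcal G=C_M+x^2+O(M^{-\delta})$. The competitor has $\mathcal G\ge C_M+cK-C$, by (21). Hence $K\lesssim1$. With $\nu=k-k_0$, the comparison becomes
$$(\nu-x)^2+\mathcal C(\nu,q,\rho)+c|w|^2+cM\sum q_m(r_m-r^*)^2\le x^2+O(M^{-\delta}).\tag{22}$$

### F.3 Proof of part (c)

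Every competitor has $\mathcal G\ge C_M+x^2-\Omega(x)-o(1)$. If $q=\mathbf 1$, then
$$(\nu-x)^2+\mathcal C\ge(\nu-x)^2+B(\nu)\ge x^2.$$
So the lift of the best simplex has $\mathcal G=C_M+x^2+o(1)$. Lemma 3.1 gives the upper bound in (c).

For the lower bound, fix a pattern $(\nu,q,\rho)$. Extend it by equal weights $1+O(1/M)$ to $M$ weights with sum $M$. Take unit vectors with Gram matrix $\rho\oplus I$, subtract their $q$-weighted average, and rescale each to length $r^*\sqrt{1-1/M}$. This codebook spans at most $M-1$ dimensions.

Its lift has $r_m=r^*$ and $|w|=O(1/M)$. The correlations differ from $\rho\oplus I$ by $O(M^{-2})$ between two added indices, and by $O(1/M)$ elsewhere. With $k=k_0+\nu$, Lemma 3.6 gives
$$\mathcal G=C_M+(\nu-x)^2+\mathcal C(\nu,q,\rho)+o(1).$$
Only patterns with $|\nu|\le1$ matter for $\Omega$. So finitely many patterns approximate $\Omega$ uniformly on $[-\frac12,\frac12]$, to any given accuracy. The converse part of Lemma 3.1 completes (c).

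### F.4 The weights are exactly uniform

Assume the condition in (b). By the definition of $a_\pm$, every pattern satisfies
$$(\nu-x)^2+\mathcal C\ge x^2+\gamma(\nu^2+\mathcal C).\tag{23}$$
Put $\varrho=M^{-\delta/3}$. Then (22) gives
$$\nu^2+|\omega|^2+\sum_{i\ne j}\rho_{ij}^2+|w|^2+M\sum(r_m-r^*)^2\lesssim\varrho^3.\tag{24}$$

Suppose $(\omega,\nu)\ne0$. Keep $z$ fixed, and let $\Psi_s$ be the value at $(\mathbf 1+s\omega,k_0+s\nu)$. By (2), the function
$$f(s)=(M+\lambda k_0+\lambda s\nu)(\Psi_s-\Psi_0)$$
is concave, with $f(0)=0$.

Let $s_1=\varrho/(|\omega|+|\nu|)\ge1$. Along the path, $w$ changes by $O(|s-1||\omega|)$. Lemma 3.6 and (23) give $\mathcal G\le C_M+x^2+O(\varrho^3)$ at $s=0$, and $\mathcal G\ge C_M+x^2+c\varrho^2$ at $s=s_1$. Thus
$$f(s_1)\le-c\varrho^2/M.$$

We next show that $f$ is almost affine on $[0,s_1]$. Order the scores as $Y_{(1)}\ge Y_{(2)}\ge\cdots$, and let $\Theta_j$ be the sum of $\omega_m$ over the $j$ highest scores. Suppose $s_1|\Theta_j-\nu|<1$ for all $j$. Then a single $\tau$ attains the minimum in (2) for all $s\in[0,s_1]$. It is $Y_{(k_0+1)}$ if $\nu\ge\Theta_{k_0}$, and $Y_{(k_0)}$ otherwise. On this event, $\mathrm{Top}(Y)$ is affine in $s$.

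The event is overwhelming. By (24), the law of $Y$ has an $L^2$-bounded density with respect to independent $N(-r^{*2}/2,r^{*2})$ scores. For independent scores, the top $j$ indices form a uniform $j$-subset. Such a subset is a Bernoulli$(j/M)$ subset conditioned on an event of probability at least $1/(M+1)$. Since $\sum\omega_m=0$, Hoeffding's inequality bounds the failure probability by $M^Ce^{-c/\varrho^2}$.

On the exceptional event, $s_1$ times the slope of $\mathrm{Top}(Y)$ is $O(\sqrt M\max|Y_m|)$. So $f(s_1)-s_1f'(0+)$ is negligible, and $f'(0+)<0$. Concavity gives $f(1)<0$, that is,
$$\Psi(q,k,z)<\Psi(\mathbf 1,k_0,z).\tag{25}$$

### F.5 The codebook is exactly the simplex

Now let $q=\mathbf 1$, let $k$ be an integer, and suppose $\Psi(\mathbf 1,k,z^\circ)\ge\Psi_\triangle$. We make no assumption on $x$. Since $(\nu-x)^2\ge x^2$, (22) gives $|k-k^*|\le1$, as well as (24) without the term $\nu^2$.

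Regard $\mathcal G$ as a function of the Gram matrix. For a symmetric matrix $\Delta$ with off-diagonal part $\Delta^\circ$, define
$$\mathcal N(\Delta)=\tfrac12\|\Delta^\circ\|_F^2+\frac M{4t^2}\sum\Delta_{mm}^2,\qquad\|\Delta\|_*^2=\mathcal N(\Delta)+|\Delta^\circ\mathbf 1|^2+(\mathbf 1^\top\Delta^\circ\mathbf 1)^2.$$
Lemma 3.6 applies on the whole ball $\|\Delta\|_*\le\varrho$ around $r^{*2}I$, whether or not the matrix comes from a lift. Substituting $r_m^2=r^{*2}+\Delta_{mm}$ and $\rho_{ij}=\Delta_{ij}/(r_ir_j)$ gives
$$\mathcal G(r^{*2}I+\Delta)=C_M+(k-k^*)^2+\frac{\varphi^2}{t^2}\big[\mathbf 1^\top\Delta\mathbf 1+\mathcal N(\Delta)\big]+\mathcal R(\Delta),\qquad|\mathcal R|\lesssim\varrho^3.\tag{26}$$

**Derivatives of the remainder.** The density of $N(-\mathrm{diag}A/2,A)$ is holomorphic in $A$ on a complex Frobenius ball of constant radius around $r^{*2}I$. On that ball, its ratio to the density at the center has bounded $L^2$ norm.

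So for $\|\Delta\|_*\le\varrho/2$ and $\|\Delta'\|_*=1$, the function $s\mapsto\mathcal R(\Delta+s\Delta')$ is holomorphic and $O(M^C)$ on a disc of constant radius. On $[-\varrho/2,\varrho/2]$ it agrees up to $O(\varrho^3)$ with its Taylor polynomial of a fixed degree $O(1/\delta)$. By (26), that polynomial is $O(\varrho^3)$ on this interval. Norms on polynomials of fixed degree are equivalent. Hence, with respect to $\|\cdot\|_*$,
$$\|D\mathcal R(\Delta)\|\lesssim\varrho^2,\qquad\|D^2\mathcal R(\Delta)\|\lesssim\varrho.\tag{27}$$

**Comparison with the simplex.** Let $A$ and $A^\circ$ be the Gram matrices of $z$ and $z^\circ$, and put $p=\mathbf 1^\top A^\circ\mathbf 1\ge0$. By (24), $p\lesssim\varrho^3$. Since $A^\circ\succeq0$ has bounded norm, the vector $(A-r^{*2}I)\mathbf 1=A^\circ\mathbf 1$ has squared length $O(p)$. Hence $\|A-r^{*2}I\|_*\lesssim\varrho^{3/2}$.

Let $A_0$ be the Gram matrix of the lifted centered regular simplex with the same trace as $A$. It satisfies the same bound. The matrix $\Delta=A-A_0$ is traceless, with $\Delta\mathbf 1=A^\circ\mathbf 1$ and $\mathbf 1^\top\Delta\mathbf 1=p$. So
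$$\|\Delta\|_*^2\lesssim\mathcal N(\Delta)+p.$$

The derivative of $\mathcal G$ at $A_0$ is permutation invariant. On traceless matrices it is therefore a multiple of $\mathbf 1^\top\Delta\mathbf 1$. Evaluating (26) and (27) in the direction $(\mathbf 1\mathbf 1^\top-I)/(M(M-1))$ shows that the multiple is $\varphi^2/t^2+o(1)$. Taylor's theorem now gives
$$\mathcal G(A)-\mathcal G(A_0)\ge c\,p+c\,\mathcal N(\Delta)-C\varrho\|\Delta\|_*^2\ge c'\big(p+\mathcal N(\Delta)\big).$$
The left side is at most zero by assumption. Hence $A=A_0$, and $z^\circ$ is a centered regular simplex.

### F.6 Conclusion

For (a), suppose $\Psi(\mathbf 1,k,z^\circ)\ge\Psi_\triangle$. Between consecutive integers, $\Psi$ is a ratio of affine functions of $k$. So $k$ can be rounded without lowering $\Psi$. By Section F.5, $z^\circ$ is a centered regular simplex, and therefore $\Psi=\Psi_\triangle$.

For (b), suppose $\Psi(q,k,z^\circ)\ge\Psi_\triangle$. If $(q,k)\ne(\mathbf 1,k_0)$, then (25) contradicts (a). So $(q,k)=(\mathbf 1,k_0)$, and Section F.5 applies. Lemma 3.1 and its equality conditions transfer both conclusions to protocols. ∎

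**Proof of Corollary 3.9.** For unit vectors $u_m$, let $S(u)$ be the expected sum of the $k$ largest $X_m$. Then
$$\Psi(\mathbf 1,k,ru)=\frac{r\lambda S(u)}{M+\lambda k}-\frac{r^2}2.$$
In the first case, the intermediate value theorem gives an $\varepsilon$ in a fixed compact subset of $(\varepsilon_*,\infty)$ with $k^*=k$. Then $x=0$, and the proof of Theorem 3.8(b) shows that the centered regular simplex is the unique maximizer of $S$.

In the second case, choose $\varepsilon<\varepsilon_*$ with $\alpha=k/M$, and take $r=t$. By Lemma 3.3, the paired codebook of Appendix B has a larger $\Psi$, and hence a larger $S$, than the simplex. ∎
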